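# The Exact Worst-Case Error of One-Layer Back Propagation Where Perceptrons Succeed

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Least squares training of a logistic unit can misclassify a pattern of a linearly separable set. We determine how many patterns can be lost when the teachers are $t$ and $1-t$, with $1/2<t<1$. A global minimum of the error misclassifies at most the fraction $\rho=\min\{1,(1-t)^2/(t-\frac12)^2\}$. We construct separable two-input examples whose error function has only one critical point, and that point misclassifies a fraction arbitrarily close to $\rho$. Thus for $t\le 3/4$, gradient descent with small steps can get almost every pattern wrong from every choice of initial weights. For global minima we show further that $\rho$ is sharp on Boolean inputs, and we find the exponent with which $\rho$ is approached as the margin tends to zero.**

## I. Introduction

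Back propagation (BP) performs gradient descent on a sum of squared errors. Brady, Raghavan, and Slawny [3] showed that it can fail on linearly separable problems when the teachers lie inside the range of the activation function. In their strongest examples the error has a single critical point, so a new choice of initial weights does not help. These examples lose one pattern, the *spoiler*. In the numerical instances of their Example 2, this is one pattern in 19 for teachers $0.75,0.25$, and one in 46 for teachers $0.9,0.1$.

We ask how large this fraction can be. For a one-layer logistic network with teachers $t$ and $1-t$, its supremum is

$$\rho=\min\left\{1,\left(\frac{1-t}{t-1/2}\right)^2\right\}.$$

This equals $1/16$ for $t=0.9$, and $1$ for $t=0.75$.

The upper bound, in Section II, is elementary and holds for every global minimum. The main work is to show that it can be approached. In Section III we do so with two inputs and a unique critical point. In Section IV we show that Boolean vectors do not lower the worst case for global minima. Section V determines how that worst case depends on the margin. Earlier work is discussed in the last section.

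## II. Formulation of the Problem

A training set is a finite family of patterns $\boldsymbol x\in\mathbb R^k$ with labels $\ell=\pm1$. The weights and bias define an affine function $F(\boldsymbol x)$, the net input, and we put $z=\ell F(\boldsymbol x)$. The set is *separable* if some $F^*$ makes every $z$ positive.

After rescaling the weights and the error, a logistic unit with teachers $t,1-t$ becomes the unit $\tanh F$ with teachers $\pm\tau$, where $\tau=2t-1\in(0,1)$. The error is

$$E(F)=\langle\varphi(z)\rangle,\qquad \varphi(z)=(\tanh z-\tau)^2,$$

where the brackets denote the average over patterns. Let $e(F)$ be the fraction of patterns with $z\le0$. Write

$$u=\operatorname{artanh}\tau,\qquad \varphi_0=\varphi(0)=\tau^2,\qquad \varphi_\infty=\varphi(+\infty)=(1-\tau)^2,$$

so that $\rho=\min\{1,\varphi_\infty/\varphi_0\}$. The derivative $\varphi'(z)$ has the sign of $z-u$, and $\varphi''(u)>0$. Each derivative of $\varphi$ is $O(e^{-2|z|})$. The letters $c,C$ denote positive constants, which may depend on $\tau$ and on parameters already fixed.

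*Proposition:* On a separable set, every global minimum $F$ satisfies $e(F)\le\rho$. If the output threshold may be chosen after training, some threshold misclassifies a fraction at most $\rho/2$.

Indeed, comparison with $0$ and with $\lambda F^*$, $\lambda\to\infty$, gives

$$\varphi_0\,e(F)\le E(F)\le\min\{\varphi_0,\varphi_\infty\}=\varphi_0\rho. \tag{1}$$

For the second statement, draw the threshold $\vartheta$ with density $(\tau-|\vartheta|)/\tau^2$ on $[-\tau,\tau]$. Each pattern is then misclassified with probability at most $\varphi(z)/(2\tau^2)$.

By BP we mean the gradient flow of $E$, or gradient descent with a fixed step $h\le1/\Lambda$, where $\Lambda=\sup|\varphi''|\,\langle1+|\boldsymbol x|^2\rangle$. The following lemma is proved in Appendix I.

*Lemma 1:* For every finite training set, $E$ attains its minimum. If $E$ has only one critical point $F_0$, then BP converges to $F_0$ from all initial weights, and the infimum of $E$ outside any neighborhood of $F_0$ exceeds $E(F_0)$.

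Our planar examples all have the same form. Fix $0<\varepsilon\le1/2$ and let

$$P=\{(x,0):0<|x|\le1\},\qquad Q=\{(x,1+\varepsilon x):0<x\le1\}.$$

Each pattern is labeled by the sign of $x$, so every finite subset is separable. A *two-line problem* is a finite measure $\mu$ on $P\cup Q$ which gives positive mass to both classes in $P$, and whose support in $Q$ has at least two points. Its error is $\int\varphi(z)\,d\mu$.

We use coordinates $(\theta,w,v)$ in which

$$F=\theta+wx\ \text{ on }P,\qquad F=v+yx\ \text{ on }Q,\qquad y=w+\varepsilon(v-\theta). \tag{2}$$

Put $r=\ell\varphi'(z)$. Differentiating $E$ along the affine functions $1+\varepsilon x_1-x_2$, $x_2$, and $x_1$, we obtain the equations for a critical point:

$$\int_P(1+\varepsilon x)\,r\,d\mu=0,\qquad \int_Q(1+\varepsilon x)\,r\,d\mu=0,\qquad D_P+D_Q=0. \tag{3}$$

Here $D_P$ and $D_Q$ are the integrals of $xr=|x|\varphi'(z)$ over $P$ and $Q$.

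*Lemma 2:* At every critical point of a two-line problem,

$$w>-2u,\qquad|\theta|<3u,\qquad 0<y<w+2u,\qquad u-y<v<u.$$

If $w>0$, then $|\theta|<u$. If $|x|\ge g>0$ on the support of $\mu$ in $P$, then $w<2u/g$.

Given a measure $d\nu=n(x)\,dx/x$ on $(0,1]$, we say that $P$ is *balanced with profile $\nu$* if

$$d\mu=\frac{d\nu(|x|)}{2(1+\varepsilon x)}\quad\text{on }P.$$

We set $n(x)=0$ for $x>1$.

*Lemma 3:* There are constants $z_0\in(0,1]$ and $T\ge1$, depending only on $\tau$, with the following property. Suppose that $P$ is balanced and that, at a critical point, $X=z_0/|w|$ satisfies

$$\nu((0,X])>T\sup_{x>X}\frac Xx\,n(x).$$

Then $\theta=0$. (For $w=0$ the right side is read as zero.)

Lemmas 2 and 3 are proved in Appendix II.

## III. A Unique Minimum with the Largest Possible Error

*Theorem 1:* Let $1/2<t<1$ and $\delta>0$. There is a finite separable set of distinct vectors in $\mathbb R^2$ for which $E$ has exactly one critical point. It is a nondegenerate global minimum, and BP converges to it from all initial weights. At this point a fraction at least $\rho-\delta$ of the patterns have $z<0$, and every output threshold misclassifies a fraction at least $\rho/2-\delta$.

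### 3.1. Example 1

Take $\varepsilon=1/2$, $0<p<\rho$, and $q=1-p$. Since $p\varphi_0<\varphi_\infty$, we can choose $\kappa>1$ with

$$q\varphi_\infty>\kappa p\,(\varphi_0-\varphi_\infty). \tag{4}$$

Let $M$ be large, let $a>0$ be small, and put $b=\kappa a$. Let $P$ be balanced, with

$$d\nu=pb\,x^{b-1}dx,\qquad\text{and}\qquad d\mu=\frac{a\,(qx^{a-1}+M)}{1+x/2}\,dx\ \text{ on }Q.$$

As $a\to0$ with $M$ fixed, the mass of each class in $P$ tends to $p/2$, and the mass of $Q$ tends to $q$.

The idea is to spread both families over many scales of $|x|$. As $w$ grows, the patterns saturate one scale at a time. Those of $P$ pass from error $\varphi_0$ to $\varphi_\infty$, and those of $Q$ from $0$ to $\varphi_\infty$. By (4), each scale raises the total error. We now prove the precise statement.

*For $M$ large enough and then $a$ small enough, this problem has exactly one critical point. It is nondegenerate, and it has $\theta=0$ and $w<0$.*

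### 3.2. Proof of Uniqueness

*Step 1: The limiting equations.* Divide the third equation of (3) by $a$. As $a\to0$, the three left sides converge in $C^1$ on compact sets. The first tends to $2p\tanh\theta\operatorname{sech}^2\theta$, and the second to $q\varphi'(v)$. At $\theta=0$, $v=u$, the third tends to $G_0(w)+MG_1(w)$, where $y=w+u/2$ and

$$G_0(w)=\kappa p\int_0^1\frac{\varphi'(wx)}{1-x^2/4}\,dx+q\int_0^1\frac{\varphi'(u+yx)}{1+x/2}\,dx,$$

$$G_1(w)=\int_0^1\frac{x\,\varphi'(u+yx)}{1+x/2}\,dx.$$

The function $G_1$ has the sign of $w+u/2$, and $G_1'(-u/2)>0$. By dominated convergence and (4),

$$wG_0(w)\to\kappa p(\varphi_\infty-\varphi_0)+q\varphi_\infty>0\qquad\text{as }w\to\infty.$$

Hence $G_0+MG_1>0$ beyond some $W>0$ independent of $M$. On $[-2u,W]$, the function $G_0/M+G_1$ tends to $G_1$ in $C^1$ as $M\to\infty$.

We fix $M$ so large that $G_0+MG_1$ has exactly one zero $w_*$ in $[-2u,\infty)$, and this zero is simple and negative. The limiting system then has a nonsingular zero at $(0,w_*,u)$. It remains to show that all critical points approach this one.

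*Step 2: The value of $\theta$.* Here $n(x)=pbx^b$ and $\nu((0,X])=p\min(1,X)^b$. Once $b<1/T$, Lemma 3 gives $\theta=0$ at every critical point.

*Step 3: The value of $v$.* The second equation of (3) is

$$\int_0^1\varphi'(v+yx)\,(qx^{a-1}+M)\,dx=0. \tag{5}$$

The weight in (5) is decreasing, so it is a positive mixture of indicators of intervals $(0,\xi)$. Thus (5) says that a positive mixture of the differences $\varphi(v+y\xi)-\varphi(v)$ vanishes. By Lemma 2, $y>0$ and $v<u$. If $\varphi(v)\ge\varphi_\infty$, all these differences would be negative. Therefore $v\in[v_1,u]$, where $v_1<u$ is defined by $\varphi(v_1)=\varphi_\infty$.

Let $Y=\max(1,y)$. Multiplying (5) by $Y^a$ gives

$$q\int_0^Y\varphi'(v+y\zeta/Y)\,\zeta^{a-1}d\zeta+MY^a\int_0^1\varphi'(v+yx)\,dx=0.$$

The last integral is $O(1/Y)$. The first is $\varphi'(v)/a+O(1)$, as one sees by splitting it at $\zeta=1$. These bounds are uniform in $y$ and $a$. Since $|\varphi'(v)|\ge c|v-u|$ on $[v_1,u]$, we obtain

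$$|v-u|\le Ca. \tag{6}$$

*Step 4: No critical points escape.* Suppose that $a\to0$ and $w\to\infty$ along a sequence of critical points. Then $v\to u$ and $y/w\to1$. By dominated convergence,

$$\frac{w^{1+b}D_P}{a}=\kappa p\int_0^w\frac{\varphi'(\zeta)\,\zeta^b}{1-\zeta^2/(4w^2)}\,d\zeta\ \to\ \kappa p(\varphi_\infty-\varphi_0),$$

$$\frac{y^{1+a}D_Q}{a}=\int_0^y\frac{\varphi'(v+\zeta)\,(q\zeta^a+My^{a-1}\zeta)}{1+\zeta/(2y)}\,d\zeta\ \to\ q\varphi_\infty. \tag{7}$$

Since $y^{1+a}/w^{1+b}\le1+o(1)$, inequality (4) makes $D_P+D_Q$ eventually positive. This contradicts (3). With Lemma 2, it follows that all critical points tend to $(0,w_*,u)$ as $a\to0$.

We now use the usual stability property of a nonsingular zero. If maps converge in $C^1$ near such a zero, then eventually each has exactly one zero in a fixed small neighborhood. That zero is nonsingular and tends to the given one. This proves the statement of Section 3.1.

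### 3.3. Passage to a Finite Set

Fix a small $a$, and remove from $P$ the patterns with $|x|<g$. We claim that the critical points stay bounded as $g\to0$.

Step 3 still applies, so (6) holds and $y=w+O(1)$. If $a$ was chosen small enough, then

$$\int_0^\infty\varphi'(v+\zeta)\,\zeta^a\,d\zeta\ge\varphi_\infty/2$$

for all $v$ satisfying (6). The identity in (7) therefore gives $D_Q\ge cw^{-1-a}$ for large $w$.

On the other hand, $|\theta|<u$ when $w>0$. Only patterns with $|x|<2u/w$ can then contribute negatively to $D_P$, so $D_P\ge-Cw^{-1-b}$. Since $b>a$, equation (3) bounds $w$ independently of $g$, and Lemma 2 proves the claim.

The truncated errors converge in $C^2$ on compact sets as $g\to0$. By the stability property, for small $g$ there is a unique critical point, which is nondegenerate and close to the old one.

Fix such a $g$. Normalize the truncated measure, and approximate it weakly by uniform measures on finite sets of distinct patterns of $P\cup Q$, keeping $|x|\ge g$ on $P$. The errors again converge in $C^2$ on compact sets, and Lemma 2 bounds all critical points uniformly. So every sufficiently good approximation has a unique, nondegenerate critical point.

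At this point $w<0$, and we can make $|\theta/w|$ as small as we wish. Every pattern of $P$ with $|x|>|\theta/w|$ has $z<0$. Moreover, every negative pattern of $P$ has a larger output than every positive pattern of $P$, so any threshold loses one of these two groups entirely. Taking $p$ close to $\rho$ and applying Lemma 1 completes the proof of Theorem 1. ∎

## IV. Example 2: Boolean Vectors

Example 1 uses vectors of very different lengths. For global minima this can be avoided.

*Theorem 2:* Let $1/2<t<1$ and $\delta>0$. For some $k$ there is a separable set of distinct vectors in $\{-1,1\}^k$ on which every global minimum satisfies $e\ge\rho-\delta$.

Let $I$ be the set of Theorem 1 for $\delta/2$, scaled to lie in $[-1,1]^2$. Let $F_0$ be its minimum and $E_0=E_I(F_0)$. By Lemma 1 there is $\omega>0$ such that

$$E_I(F)\le E_0+\omega\quad\text{implies}\quad e_I(F)\ge\rho-\delta/2. \tag{8}$$

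Fix integers $N\ge2$ and $m$. We encode $\boldsymbol x=(x_1,x_2)$ by a random vector $\boldsymbol X\in\{-1,1\}^{2m}$ with the same label and independent coordinates. The first $m$ coordinates have mean $x_1/N$, and the others have mean $x_2/N$. The following claim shows that the extra weights give the network almost nothing.

*For every affine $L$ on $\mathbb R^{2m}$ there is a random affine $F$ on $\mathbb R^2$ such that, for all $\boldsymbol x\in[-1,1]^2$, the distribution functions of $L(\boldsymbol X)$ and $F(\boldsymbol x)$ differ by at most $d_N=CN^{-1/8}$. The constant is absolute.*

To prove it, write $L=\theta+\sum c_iX_i$. Generate $\boldsymbol X$ by assigning each coordinate independently and uniformly to one of $N$ groups. Outside group 1, let $X_i$ be a fair sign. In group 1, let it have mean $x_1$ or $x_2$, as appropriate. Define $F(\boldsymbol x)$ from $L(\boldsymbol X)$ by replacing each $X_i$ of group 1 by this mean. The law of the function $F$ does not depend on $\boldsymbol x$.

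Let $S_g$ and $\sigma_g^2$ be the sums of $c_iX_i$ and of $c_i^2$ over group $g$. If $\sigma_1=0$, then $L=F$. In any case, Chebyshev's inequality gives $|L-F|\le\lambda\sigma_1$ except with probability $\lambda^{-2}$. It remains to bound the probability that $\sigma_1>0$ and $F$ lies within $\lambda\sigma_1$ of a given number, for $\lambda\ge1$.

By exchangeability, except with probability $j/N$, at least $j$ other groups have $\sigma_g\ge\sigma_1$. Given the groups, the sums $S_g$, $g\ge2$, are independent and symmetric. By the Paley–Zygmund inequality, each satisfies $|S_g|\ge\sigma_g/2$ with probability at least $3/16$. So, except with a further probability $C/j$, at least $j/10$ of them have modulus at least $\sigma_1/2$.

Now condition on the moduli. By Erdős's theorem [4], a sum of $j'$ numbers of modulus at least $\sigma>0$, with independent fair signs, falls in a given open interval of length $2\sigma$ with probability at most $1/\sqrt{j'}$. The total discrepancy is therefore at most

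$$\lambda^{-2}+j/N+C/j+C\lambda/\sqrt j.$$

Taking $j=\lceil\sqrt N\rceil$ and $\lambda=N^{1/8}$ proves the claim.

Now draw $m^2$ independent patterns uniformly from $I$, and encode them independently. As $m\to\infty$, the following hold with probability tending to one.

- The vectors are distinct.
- The sum of the first $m$ coordinates separates them, by Hoeffding's inequality.
- For all $L$, the empirical distribution function of $\ell L(\boldsymbol X)$ is within $d_N$ of the true one. This follows from the uniform law of large numbers [14], since the class of events has VC dimension $O(m)$ and the sample has size $m^2$.

Fix such a sample. Since $\varphi$ has bounded variation, the claim gives, for every $L$ and its associated $F$,

$$|E(L)-\mathbb E\,E_I(F)|\le Cd_N,\qquad e(L)\ge\mathbb E\,e_I(F)-2d_N. \tag{9}$$

One admissible $L$ applies $F_0$ to $N$ times the two block averages of $\boldsymbol X$. It converges in probability to $F_0(\boldsymbol x)$, so $\min E\le E_0+Cd_N$ for large $m$.

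At a global minimum, therefore, the nonnegative variable $E_I(F)-E_0$ has mean at most $Cd_N$. Markov's inequality, (8), and (9) give

$$e(L)\ge\rho-\delta/2-Cd_N/\omega-2d_N.$$

This proves Theorem 2 for large $N$. ∎

## V. Dependence on the Margin

A set has *margin $\gamma$* if it lies in the unit ball and some affine $F^*$ with unit gradient satisfies $\ell F^*\ge\gamma$ on it. The perceptron then makes $O(\gamma^{-2})$ corrections [10]. Let $\rho-\Delta(\gamma)$ be the supremum of $e$ over the global minima of all such sets, in all dimensions.

For $s>-1$ put

$$J(s)=\int_0^\infty\varphi'(z)\,z^s\,dz.$$

The function $u^{-s}J(s)$ increases strictly from $-\infty$ to $+\infty$, because $\varphi'(z)\log(z/u)\ge0$. So $J$ has a unique zero $\alpha$. Since $J(0)=1-2\tau$, the sign of $\alpha$ is that of $t-3/4$. In terms of the Dirichlet eta function,

$$J(s)=2^{2-s}\,\Gamma(s+1)\,[\eta(s-1)-\tau\eta(s)],$$

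so $\alpha$ solves $\eta(\alpha-1)=(2t-1)\eta(\alpha)$.

*Theorem 3:* Fix $1/2<t<1$. As $\gamma\to0$,

$$\Delta(\gamma)=\begin{cases}\gamma^{|\alpha|+o(1)},&t<3/4,\\[2pt] \Theta\big(1/\log(1/\gamma)\big),&t=3/4,\\[2pt] \gamma^{2\alpha/(\alpha+2)+o(1)},&t>3/4.\end{cases}$$

Let $\varphi_*=\min\{\varphi_0,\varphi_\infty\}$. If $t\ne3/4$ and $s>-1$ has the sign of $\alpha$, integration by parts gives

$$H_s:=\int_0^\infty(\varphi(z)-\varphi_*)\,z^{s-1}dz=-J(s)/s.$$

Thus $H_s<0$ for $|s|>|\alpha|$, and $H_s>0$ for $|s|<|\alpha|$. The first case gives the lower bounds on $\Delta$, and the second gives the examples. The exponents follow on letting $s\to\alpha$.

### 5.1. Lower Bounds on $\Delta$

We may assume that both classes occur, since otherwise $e=0$ at a global minimum. The numbers $m_i=\ell_iF^*(\boldsymbol x_i)$ then lie in $[\gamma,2]$. Let $F$ be a global minimum and $d=\rho-e(F)$. By (1),

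$$\langle\varphi(\lambda m_i)-\varphi_*\rangle\ge-\varphi_0d\qquad\text{for all }\lambda>0. \tag{10}$$

For $t<3/4$, take $-1<s<\alpha$. Choose $\lambda_0>0$ so that the part of $H_s$ over $(Z,\infty)$ is at most $H_s/2$ for all $Z\le2\lambda_0$. Integrating (10) against $\lambda^{s-1}d\lambda$ over $\lambda>\lambda_0$ gives

$$d\ge c\langle m_i^{|s|}\rangle\ge c\gamma^{|s|}.$$

For $t=3/4$, we have $\varphi<\varphi_*$ on $(0,\infty)$. Integrate (10) against $d\lambda/\lambda$ over $[1,3/\gamma]$. The range of each $\lambda m_i$ contains $[2,3]$, so $d\ge c/\log(3/\gamma)$.

For $t>3/4$, we may assume that $d$ is below a small constant. By (1), the errors of the correctly classified patterns, together with the excess $\varphi-\varphi_0$ of the others, contribute at most $\varphi_0d$ to the average. Hence a fraction at least $\rho/2$ of all patterns have $-1\le z\le0$, where $\varphi'\le-c$.

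Differentiating along $F^*$ gives $\langle m_i\varphi'(z_i)\rangle=0$. Since $|\varphi'|\le2\sqrt\varphi$, the correctly classified patterns contribute at most $C\sqrt d$ to this average. All other terms are negative. By Markov's inequality, a fraction at least $\rho/4$ of the patterns have $m_i\le C\sqrt d$.

Take $s>\alpha$. Choose $Z_0$ so that the part of $H_s$ over $(0,Z)$ is at most $H_s/2$ for all $Z\ge Z_0$. Integrating (10) against $\lambda^{s-1}d\lambda$ over $(0,Z_0/\gamma)$ gives

$$d\gamma^{-s}\ge c\langle m_i^{-s}\rangle\ge cd^{-s/2}.$$

Thus $d\ge c\gamma^{2s/(s+2)}$.

### 5.2. Examples with Matching Rates

We construct two-line problems with $|x|\ge\gamma$ in which every global minimum has $\theta=0$ and $w<0$. This suffices. By Lemma 2 the global minima of finite approximations stay bounded, so they accumulate only at global minima of the limit, and eventually they misclassify all of $P$. After division by 2, the patterns have margin $\gamma/2$.

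We write $\varphi^\theta(z)=\frac12[\varphi(z+\theta)+\varphi(z-\theta)]$.

*Example 3:* ($t\le3/4$)

Take $\alpha<s<0$, or $s=0$ if $t=3/4$. Let $\varepsilon=1/2$. Let $P$ be balanced, with $n(x)=\max(x,A\gamma)^s$ on $[\gamma,1]$ and $n=0$ elsewhere. Give mass $M$ to each of the points $x=1/2$ and $x=1$ of $Q$. Here $A$ and $M$ are large constants. The share of $Q$ is $O(\gamma^{|s|})$, or $O(1/\log(1/\gamma))$ if $s=0$.

Since $\int x\,d\nu\le C$, the error on $P$ equals $\varphi_0\mu(P)+R+O(1)$, where

$$R=\int(\varphi^\theta(wx)-\varphi_0)\,d\nu.$$

We claim that $R\ge-C$ at every critical point, with $C$ independent of $M$ and of small $\gamma$. As $\varphi^\theta(0)\ge\varphi_0$, $\varphi_\infty\ge\varphi_0$, and $|\theta|<3u$, we have

$$\varphi^\theta(z)-\varphi_0\ge-C\min\{|z|,e^{-2z}\}. \tag{11}$$

This proves the claim when $w$ is below any fixed $W$, and for all $w$ when $s=0$. Suppose then that $s<0$ and $w>W\ge1$, and let $X=z_0/w$.

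- Let $X\ge\sqrt A\,\gamma$. Then $\nu((0,X])\ge\frac12n(X)\log A$, so Lemma 3 gives $\theta=0$ for large $A$. Hence $R$ is the integral over $(0,w)$ of $(\varphi-\varphi_0)z^{s-1}$ times the nondecreasing function $z^{-s}n(z/w)$. Now $\varphi-\varphi_0$ changes sign once, from negative to positive. So $R$ is at least a nonnegative multiple of $\int_0^w(\varphi-\varphi_0)z^{s-1}dz$. This integral is positive for large $W$, since $H_s>0$.

- Let $X<\sqrt A\,\gamma$. By (11), the negative part of the integrand contributes at most $Cn(\gamma)$ in modulus. On $[C\sqrt A\,\gamma,A\gamma]$ we have $n=n(\gamma)$ and $\varphi^\theta(wx)-\varphi_0\ge\frac12(\varphi_\infty-\varphi_0)>0$. Thus $R\ge n(\gamma)(c\log A-C)\ge0$ for large $A$.

This proves the claim. At $(\theta,w,v)=(0,-u/2,u)$ we have $R\le C$, and the error on $Q$ is zero. So at a global minimum both patterns of $Q$ have $\varphi\le C/M$.

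For large $M$ this puts $y$ near $0$ and $v$ near $u$. By (2), $w$ is bounded, and Lemma 3 gives $\theta=0$ for small $\gamma$. Then $w=y-v/2<0$, as required.

*Example 4:* ($t>3/4$)

Take $0<s<\alpha$, $d=\gamma^{2s/(s+2)}$, and $\xi=\sqrt d$, so that $(\gamma/\xi)^s=d$. For constants $K'\gg K\ge1$, put $\varepsilon=K\xi$, $p=\rho-K'd$, and $q=1-p$. Let $P$ be balanced, with

$$d\nu=ps\,\xi^{-s}x^{s-1}dx\quad\text{on }[\gamma,\xi].$$

Let $Q$ have mass $q$ and density proportional to $(x-\frac12)^{s-1}$ on $(\frac12,1]$. The share of $P$ is $\rho-O(d)$. Below, $c$ and $C$ do not depend on $K,K'$ once $\gamma$ is small.

Dropping the factors $1/(1+\varepsilon x)$ and extending $\nu$ to $(0,\xi]$ changes the error by at most $CKd$. To this accuracy, $E$ equals $\varphi_\infty+pB_P+qB_Q$, where $v'=v+y/2$ and

$$B_P=\int_0^1[\varphi^\theta(\xi wx)-\varphi_\infty]\,sx^{s-1}dx,\qquad B_Q=\int_0^1[\varphi(v'+yx/2)-\varphi_\infty]\,sx^{s-1}dx.$$

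At $(0,-\varepsilon u,u)$ the error is at most $p\varphi_0+CKd=\varphi_\infty-\varphi_0K'd+CKd$. If $K'/K$ is large, every global minimum therefore satisfies

$$pB_P+qB_Q<0. \tag{12}$$

We show that (12) bounds $y$. Suppose that $y>2u$. Lemma 2 and (2) give $0<w<3y/2$ and $|\theta|<u$. Let

$$I_\theta(Z)=\int_0^Z(\varphi^\theta(z)-\varphi_\infty)\,z^{s-1}dz.$$

Since $\varphi(z)-\varphi_\infty=2\tau(1-\tanh z)-\operatorname{sech}^2z$, Fubini's theorem gives

$$I_\theta(Z)=\int_0^\infty\Omega(z)\operatorname{sech}^2z\,\Big[\frac{2\tau}s\min(z,Z)^s-z^{s-1}\mathbf 1_{z<Z}\Big]dz,$$

where

$$\Omega(z)=\frac{\operatorname{sech}^2(z+\theta)+\operatorname{sech}^2(z-\theta)}{2\operatorname{sech}^2z}=\operatorname{sech}^2\theta\,\frac{1+\tanh^2z\tanh^2\theta}{(1-\tanh^2z\tanh^2\theta)^2}.$$

The function $\varphi-\varphi_\infty$ is positive at $0$ and changes sign once, and $H_s>0$. Hence $I_0(Z)\ge c\min(1,Z^s)$. The bracket changes sign once, from negative to positive, and $\Omega$ is nondecreasing. Hence $I_\theta(Z)\ge\operatorname{sech}^2\theta\;I_0(Z)$. It follows that

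$$B_P\ge c\min\{1,(\xi y)^{-s}\}.$$

Next, $\int_0^Z[\varphi(v'+z)-\varphi_\infty]z^{s-1}dz\ge-C$ for all $v'$ and $Z$. For $v'\ge-1$ this holds because the bracket is at least $-Ce^{-2z}$. For $v'<-1$ the integral is nonnegative if $Z\le|v'|$, and otherwise it is at least $c|v'|^s-C|v'|^{s-1}$. Therefore $B_Q\ge-Cy^{-s}$. For small $\xi$, these two estimates and (12) force $y\le C$.

Let $x_Q\in(0,1)$ be the point where $F=u$ on $Q$. With $y$ bounded, we have $(x-x_Q)r\ge cy(x-x_Q)^2$ on $Q$. Identity (13) of Appendix II then gives $D_Q\ge cy$. Since $|D_P|\le C\xi$, equation (3) gives $y\le C\xi$.

Finally, $w$ is bounded and $\nu$ is supported in $(0,\xi]$, so $\theta=0$ by Lemma 3. Thus

$$w=y-\varepsilon v\le C\xi-K\xi(u-C\xi)<0$$

for large $K$ and small $\gamma$. This completes the proof of Theorem 3. ∎

## VI. Comments

We have found the largest fraction of a separable set that a logistic unit with symmetric attainable teachers can lose at a global minimum. Requiring a unique critical point does not lower it. Uniqueness has been proved only for the planar sets of Theorem 1, whose vectors have unequal lengths. Theorems 2 and 3 concern global minima, and we make no claim about hidden layers.

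The closest earlier work is [3], which established the failure and its occurrence with a unique critical point, but did not determine its extent. Wittner and Denker [15] gave a related example. Sontag and Sussmann [13] showed that the failure disappears if outputs beyond the teachers are not penalized, and Gori and Tesi [5] gave conditions excluding local minima with a hidden layer. Liang et al. [6] exhibited separable samples on which the quadratic loss with a linear output has training error above $1/8$. Auer, Herbster, and Warmuth [2] used inputs of widely different sizes to produce many local minima. Here the scales are arranged to leave only one.

The comparison (1) is a standard kind of surrogate loss bound, and our contribution is its sharpness. The random grouping in Section IV is borrowed from Peres's proof of the noise stability of threshold functions [11].

The results can also be read in terms of label noise. Suppose the teachers are $0$ and $1$, and each label is flipped with probability $\beta\in(0,1/2)$. The expected squared error differs by a constant from the error with $t=1-\beta$. So the worst-case error of its minimizer on the clean separable data is exactly

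$$\min\{1,(2\beta/(1-2\beta))^2\}.$$

Long and Servedio obtained error $1/2$ for convex potentials at every noise rate [7], and for the unhinged loss without noise [8]. Van Rooyen, Menon, and Williamson [12] suggested that non-convex proper composite losses can also be driven to error $1/2$. For the present loss, the worst case is at least $1/2$ precisely when $\beta\ge(\sqrt2-1)/2$, and it equals $1$ precisely when $\beta\ge1/4$.

## Appendix I
## Convergence of Back Propagation

We need a uniform form of the fact that successive projections on finitely many hyperplanes stay bounded. This fact is due to Aharoni, Duchet, and Wajnryb [1]; see also Meshulam [9]. We include a proof.

Let $\mathcal A$ be a finite family of affine hyperplanes, and let $V(\mathcal A)$ be the span of their normals. A *word* is a composition of orthogonal projections on members of $\mathcal A$. It is *complete* if it uses every member. We prove by induction on the size of $\mathcal A$ that:

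(i) the linear parts of complete words have norm at most some $\kappa_0<1$ on $V(\mathcal A)$;

(ii) $|U(0)|\le C$ for all words $U$.

For (i) it suffices to treat a *minimal* complete word $\Pi U'$, in which $U'$ is complete for the family $\mathcal A'$ obtained by omitting the hyperplane of $\Pi$. The linear part of $U'$ is the identity on $V(\mathcal A')^\perp$, and it maps $V(\mathcal A')$ to itself with norm at most $\kappa_0'<1$. The linear maps with these two properties form a compact set. If one of them, followed by the linear part of $\Pi$, preserves the length of a vector, that vector is orthogonal to all of $V(\mathcal A)$. Compactness gives (i).

By induction, minimal complete words satisfy $|U(0)|\le C$. They therefore satisfy $|U(\boldsymbol w)|\le\kappa_0|\boldsymbol w|+C$ on $V(\mathcal A)$, a subspace which all the projections preserve. Any word splits into minimal complete words followed by an incomplete one. This gives (ii).

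Since projections are nonexpansive, the images of any point under all words form a bounded set. Its closed convex hull is compact, and each projection maps it into itself.

Now let $\boldsymbol w$ be the vector of weights and bias. Put $\boldsymbol\xi_i=\ell_i(\boldsymbol x_i,1)$, and let $\Pi_i$ project on the hyperplane $\boldsymbol w\cdot\boldsymbol\xi_i=u$. Writing $\varphi'(z_i)=c_i(z_i-u)$ with $0<c_i\le\sup|\varphi''|$, we have

$$-\nabla E(\boldsymbol w)=\big\langle c_i|\boldsymbol\xi_i|^2(\Pi_i\boldsymbol w-\boldsymbol w)\big\rangle.$$

A step of size $h\le1/\Lambda$ thus produces a convex combination of $\boldsymbol w$ and the points $\Pi_i\boldsymbol w$. So the iterates stay in the compact hull associated with the initial point. The gradient flow, which is the limit of these iterations, does so too. Since $\nabla E$ is $\Lambda$-Lipschitz, $E$ decreases in both cases, and every limit point is critical.

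The error depends only on the component of $\boldsymbol w$ in the span $V$ of the $\boldsymbol\xi_i$. A critical point $\boldsymbol w\in V$ is a strictly positive convex combination of the $\Pi_i\boldsymbol w$. By iteration, it is the expectation of $U(\boldsymbol w)$ for a random word $U$ of any given length with independent letters. Letting the length grow, (i) and (ii) give $|\boldsymbol w|\le C$. So the critical points in $V$ form a compact set. Every value of $E$ is at least some critical value, and hence $E$ attains its minimum.

If there is only one critical point, all trajectories converge to it, and it is the only global minimum. A flow line starting outside a ball around it must cross the boundary sphere, on which the minimum of $E$ is strictly larger. This proves Lemma 1. ∎

## Appendix II
## Critical Points of Two-Line Problems

The function $\psi(x)=x/(1+\varepsilon x)$ is increasing on $[-1,1]$. On either $P$ or $Q$, equations (3) give, for any $x_0\in[-1,1]$,

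$$\int xr\,d\mu=\int(\psi(x)-\psi(x_0))(1+\varepsilon x)\,r\,d\mu. \tag{13}$$

They also show that $r$ either vanishes almost everywhere on that segment or takes both signs. Suppose it does not vanish almost everywhere. If it changes sign once, from negative to positive, then (13) is positive. If it changes sign once in the other direction, then (13) is negative. Note that $r$ has the sign of $F-\ell u$.

On $Q$, it follows that $F=u$ at some $x_Q\in(0,1)$, and that $D_Q$ has the sign of $y$.

On $P$, if $w\le0$, the function $F-\ell u$ is nonincreasing with a downward jump at $0$. So $D_P<0$. If $w>0$ and $\theta\ge u$, this function is increasing for $x<0$ and positive for $x>0$. So $D_P>0$. By symmetry, $D_P>0$ also when $w>0$ and $\theta\le-u$.

The two lines meet at $x=-1/\varepsilon\le-2$, where the value of $F$ is

$$\theta-w/\varepsilon=u-y(x_Q+1/\varepsilon). \tag{14}$$

If $w>0$, this value is less than $u$, because $F\le u$ somewhere on $P$. Hence $y>0$. If $w\le0$, then $D_Q=-D_P>0$, and again $y>0$. Thus at every critical point $y>0$, $D_P<0$, and $u-y<v<u$.

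If $w>0$, the inequality $D_P<0$ forces $|\theta|<u$. It also forces $z=\ell\theta+w|x|<u$ somewhere on the support in $P$, which gives $wg<2u$.

If $w\le0$, we use that $F>-u$ somewhere on $P$, while (14) is less than $u$. These two points are at distance at least $1$, so $|w|<2u$ and $-3u<\theta<u$. Finally, (2) gives $y<w+2u$. This proves Lemma 2. ∎

For balanced $P$, the first equation of (3) reads

$$\theta\int\chi(wx,\theta)\,d\nu=0,\qquad \chi(z,\theta)=\frac{\varphi'(z+\theta)-\varphi'(z-\theta)}{2\theta},$$

with $\chi(z,0)=\varphi''(z)$. The function $\chi$ is continuous, and

$$\chi(0,\theta)=\frac{2\tanh\theta\operatorname{sech}^2\theta}{\theta}>0.$$

For $|\theta|\le3u$ we can therefore choose $z_0\in(0,1]$ so that $\chi\ge c$ when $|z|\le z_0$. Also $|\chi|\le Ce^{-2|z|}$ for all $z$. With $X=z_0/|w|$, this gives

$$\int\chi(wx,\theta)\,d\nu\ \ge\ c\,\nu((0,X])-\frac C{2z_0}\sup_{x>X}\frac Xx\,n(x).$$

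Under the hypothesis of Lemma 3, with $T$ large enough, the right side is positive. Hence $\theta=0$. ∎
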